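# Unconditional bases for a heteroscedastic white noise model: how far the Muckenhoupt condition can be relaxed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maxiset analysis of warped wavelets in heteroscedastic white noise assumes that a weight $w$, built from the variance function, satisfies the Muckenhoupt condition $\mathcal A_p$. We study how much can be gained by changing the basis. For $1<p<\infty$, call a basis *adapted* if it is unconditional for the Hilbert norm of the noise, for the $\mathbb L^p$ loss and for one warped Hölder norm. We prove that an orthonormal adapted basis exists if and only if $w\in\mathcal A_p$. Without orthogonality, a localized adapted basis exists if and only if $w$ satisfies a weak reverse Hölder inequality and every interval contains a doubling interval of comparable length. This class does not depend on $p$ and is strictly larger than $\mathcal A_\infty$. Throughout it, we obtain the maxiset of hard thresholding in the basis we construct. For the bounded variance function $\sqrt t\,\ln(e/t)$ there is no adapted basis, localized or not.

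*Keywords:* heteroscedastic Gaussian noise, Muckenhoupt weights, unconditional bases, maxisets, thresholding.

*Primary:* 42C40, 62G05. *Secondary:* 46B15, 42B25.

## 1 Introduction

Suppose that an unknown function $f$ is observed through
$$dY_t=f(t)\,dt+\frac1{\sqrt n}\,v(t)\,dW_t,\qquad t\in[0,1],\tag{1}$$
and is to be estimated under $\mathbb L^p$ loss, $1<p<\infty$. The variance function $v>0$ is known, and $\int_0^1v^{-2}=1$. Put
$$G(t)=\int_0^tv^{-2},\qquad w=(G^{-1})'=v^2\circ G^{-1},\qquad F=f\circ G^{-1}.$$
For $F,\phi\in\mathbb L^2$ we observe
$$\int_0^1\phi(G(t))\,v^{-2}(t)\,dY_t\sim\mathcal N\big(\langle F,\phi\rangle,\ \|\phi\|_2^2/n\big).\tag{2}$$
So after warping the noise is white, and the loss is the norm of the weighted space $\mathbb L^p_w$. Every almost everywhere positive probability density $w$ arises in this way. If $v\notin\mathbb L^2$, we take (2) as the meaning of (1).

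Following Kerkyacharian and Picard (2004), Chesneau (2005) expands $F$ in wavelets and finds the maxiset of hard thresholding. His analysis uses three properties of one basis. It whitens the noise, it is unconditional for the loss (his Lemma 5.1), and it describes smoothness by the sizes of the coefficients (his formula (7)). The price is the assumption $w\in\mathcal A_p$, which already excludes $v(t)=ct^{1/3}$ when $p=2$.

For compactly supported Hölder wavelets, Lemarié-Rieusset (1994) proved that $\mathcal A_p$ is necessary. Aimar, Bernardis and Martín-Reyes (2003) treat more general multiresolution analyses. Other systems are known to tolerate worse weights. Kazarian, Kazaryan and San Antolín (2014) show that Haar systems, which are discontinuous, can be unconditional for weights with a strong zero. Aimar and Ramos (2014) build continuous localized Riesz bases of $\mathbb L^2_w$ for $w\in\mathcal A_\infty$. These works concern particular systems, and they do not decide for which $v$ *some* basis has the three properties together. We study this question in two parts.

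The first part gives obstructions. No orthonormal basis has the three properties outside $\mathcal A_p$ (Theorem 3.1); neither a multiresolution structure nor localization is assumed. Thresholding only needs a Riesz basis, so we then drop orthogonality. A weak reverse Hölder inequality (H1) remains necessary, and a second condition (H2) is necessary for localized bases (Theorem 3.2). For $v(t)=\sqrt t\ln(e/t)$ we rule out all Riesz bases (Theorem 3.3).

The second part shows that (H1) and (H2) are sufficient (Theorem 4.1). They hold for every $\mathcal A_\infty$ weight and for some weights that are not doubling. One basis of localized splines then serves for all $1<p<\infty$, and the maxiset theorem holds in it (Theorem 5.1).

Our obstructions concern bases, and do not assert that the minimax rate deteriorates. We also leave open whether (H2) is necessary for bases that are not localized.

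Section 2 contains the definitions. Section 3 proves the obstructions, Section 4 the construction and Section 5 its statistical consequence. Technical lemmas are proved in Section 6.

## 2 Weights, adapted bases and function spaces

Intervals are closed subintervals of $[0,1]$, and $2I$ is the concentric double of $I$ intersected with $[0,1]$. We write
$$w(E)=\int_Ew,\qquad w_I=\frac{w(I)}{|I|},\qquad \|f\|_{w,p}^p=\int|f|^pw.$$
The constants $c,C>0$ may change between occurrences.

### 2.1 Conditions on the weight

The weight $w$ belongs to $\mathcal A_p$ if, for all intervals $I$ and all $g\ge0$,
$$\frac1{|I|}\int_Ig\le C\Big(\frac1{w(I)}\int_Ig^pw\Big)^{1/p}.\tag{3}$$
We shall use two weaker conditions.

**(H1)** There are $\gamma>1$ and $C$ such that $\big(|I|^{-1}\int_Iw^\gamma\big)^{1/\gamma}\le C\,w(2I)/|I|$ for all intervals $I$.

**(H2)** There are $c,C$ such that every interval $I$ contains an interval $J$ with $|J|\ge c|I|$ and $w(2J)\le Cw(J)$.

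Condition (H1) is known as the weak $\mathcal A_\infty$ condition. Suppose that $w$ is *doubling*, that is, $w(2I)\le Cw(I)$ for all $I$. Then (H2) is automatic, and (H1) is the reverse Hölder inequality that characterizes $\mathcal A_\infty=\bigcup_p\mathcal A_p$. All $\mathcal A_\infty$ weights are doubling.

### 2.2 Adapted bases

Fix $1<p<\infty$ and $0<\tau<1$. The norm $\|f\|_{C^\tau}$ is the sum of the supremum norm and the Hölder seminorm of order $\tau$.

Let $(e_i)$ be a Riesz basis of $\mathbb L^2([0,1])$, normalized by $\|e_i\|_2=1$, with dual basis $(e_i^*)$. A *multiplier* is an operator $Uf=\sum_im_i\langle f,e_i^*\rangle e_i$, where the sum is finite and $|m_i|\le1$. We write $P_S$ for the multiplier with $m=1_S$.

**Definition 2.1.** The basis is *adapted* to $w$ if $e_i\in C^\tau$ and there is $K$ such that all multipliers satisfy
$$\|Uf\|_2\le K\|f\|_2,\qquad\|Uf\|_{w,p}\le K\|f\|_{w,p},\qquad\|U\varphi\|_{C^\tau}\le K\|\varphi\|_{C^\tau}\tag{4}$$
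for all bounded $f$ and all Lipschitz $\varphi$.

The first inequality holds for any Riesz basis, and gives $\|e_i^*\|_2\le K$. The third says that shrinking coefficients preserves smoothness, which is the principle behind Donoho (1995). It holds whenever the sizes of the coefficients describe the single Besov space with parameters $s=\tau$, $\pi=r=\infty$.

**Definition 2.2.** The basis is *localized* if for each $\varepsilon>0$ there is $A$ such that, for every interval $I$, some index $i$ satisfies
$$\|e_i1_{[0,1]\setminus I}\|_2\le\varepsilon,\qquad\|e_i\|_{C^\tau}\le A|I|^{-\tau-1/2}.$$

We often use the following bound, obtained by averaging over a subinterval of length $\ell\le|H|$ of an interval $H$:
$$\sup_H|g|\le\ell^\tau\|g\|_{C^\tau}+\ell^{-1/q}\|g1_H\|_q,\qquad q\ge1.\tag{5}$$

### 2.3 Function spaces

We measure smoothness by local polynomial approximation, as in Brudnyi (1971). Let $\rho$ be a weight, $s>0$, $k=\lfloor s\rfloor+1$ and $1\le\pi,r\le\infty$. Set
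$$\Omega(f,t)=\sup_{\mathcal P}\ \inf_g\|f-g\|_{\rho,\pi}.$$
Here $\mathcal P$ runs over the finite partitions of $[0,1]$ into intervals of length at most $t$, and $g$ is a polynomial of degree less than $k$ on each member of $\mathcal P$. The space $B^s_{\pi,r}(\rho)$ has the norm
$$\|f\|_{\rho,\pi}+\|t^{-s}\Omega(f,t)\|_{\mathbb L^r((0,1),\,dt/t)}.$$
For $\rho=1$ this is the usual Besov space. In particular $B^\tau_{\infty,\infty}(1)=C^\tau$.

## 3 Obstructions to the existence of an adapted basis

Our first result shows that wavelets already reach the largest class of weights available to an orthonormal basis.

**Theorem 3.1.** *An orthonormal basis adapted to $w$ exists if and only if $w\in\mathcal A_p$.*

### 3.1 Proof of Theorem 3.1

Sufficiency is known. Smooth orthonormal wavelets on the interval (Cohen, Daubechies and Vial (1993)) characterize $C^\tau$. They are unconditional in $\mathbb L^p_w$ when $w\in\mathcal A_p$; see Kerkyacharian and Picard (2004) and Chesneau (2005, Lemma 5.1).

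For necessity, choose $A\ge1$ with $2KA^{-\tau}\le1/2$, and let $|I|\le1/A$. The function
$$\varphi(x)=\Big(1-\frac{\operatorname{dist}(x,I)}{A|I|}\Big)_+$$
satisfies $\|\varphi\|_2^2\le3A|I|$ and $\|\varphi\|_{C^\tau}\le2(A|I|)^{-\tau}$. Let $g$ be a bounded probability density supported in $I$, and let $g_0=w1_I/w(I)$. Put
$$a_i=\int ge_i,\qquad b_i=\int g_0e_i,\qquad\beta_i=\int\varphi e_i.$$
For a finite set $S$, a suitable choice of signs gives a multiplier $U$ with
$$\sum_{i\in S}|\beta_i||a_i-b_i|=\int(U\varphi)(g-g_0)\le|I|^\tau\|U\varphi\|_{C^\tau}\le\frac12.$$
Now $\sum\beta_ia_i=\int\varphi g=1$ and $|a_i|\le|a_i-b_i|+\sqrt{|a_ib_i|}$. Hence $\sum|\beta_i|\sqrt{|a_ib_i|}\ge1/2$, and the Cauchy–Schwarz inequality yields
$$\sum_i|a_ib_i|\ge\frac1{12A|I|}.\tag{6}$$
With another choice of signs, Hölder's inequality gives
$$\sum_{i\in S}|a_ib_i|=\int(Ug)g_0\le K\|g\|_{w,p}\,w(I)^{-1/p}.$$
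Together with (6), this is (3) for $g$. Homogeneity and monotone convergence extend it to all $g\ge0$.

If $|I|>1/A$, cut $I$ into $\lceil A\rceil$ equal pieces. Their lengths, and therefore their masses, are bounded below. Adding the inequalities for the pieces gives (3) on $I$. $\square$

### 3.2 When the basis is not orthonormal

**Question 3.1.** *Does the weight remain constrained once orthogonality is given up?*

It does, as the next result shows.

**Theorem 3.2.** *If some basis is adapted to $w$, then (H1) holds. If some localized basis is adapted to $w$, then (H2) holds as well.*

*Proof of (H1).* We first find $\varepsilon>0$ such that
$$w(I)\le(4K)^pw(2I\setminus E)\qquad\text{whenever }|E|\le\varepsilon|I|.\tag{7}$$
Let $\varphi=(1-2\operatorname{dist}(\cdot,I)/|I|)_+$. The functions $P_S\varphi$ are bounded in $C^\tau$ and tend to $\varphi$ in $\mathbb L^2$ as $S$ grows. By (5), we can fix a finite $S$ with $\|P_S\varphi-\varphi\|_\infty\le1/4$.

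Let $a_i$ and $b_i$ be the coefficients of $\varphi1_E$ and $\varphi1_{E^c}$. Write $P_S\varphi=g_1+g_2$, where $g_1$ collects the terms $(a_i+b_i)e_i$ with $|a_i|>|b_i|$. There are multipliers $U_1,U_2$ such that
$$g_1=2U_1(\varphi1_E),\qquad g_2=2U_2(\varphi1_{E^c}).$$
Thus $\|g_1\|_2\le2K\sqrt{\varepsilon|I|}$. Since $g_1$ is also a coordinate projection of $\varphi$, we have $\|g_1\|_{C^\tau}\le C|I|^{-\tau}$. Taking $\ell=\sqrt\varepsilon|I|$ in (5) gives
$$\|g_1\|_\infty\le C(\varepsilon^{\tau/2}+\varepsilon^{1/4})\le1/4$$
for small $\varepsilon$. So $g_2\ge1/2$ on $I$, whereas $\|g_2\|_{w,p}\le2Kw(2I\setminus E)^{1/p}$. This proves (7).

Apply (7) to the subset $E$ of $2I$ on which $\sqrt w>(\varepsilon|I|)^{-1}\int_{2I}\sqrt w$. We obtain
$$\frac1{|I|}\int_Iw\le C\Big(\frac1{|I|}\int_{2I}\sqrt w\Big)^2.$$
The even $2$-periodic extension of $w$ satisfies the same inequality on all intervals of $\mathbb R$, with another constant. Gehring's lemma, in the form of Giaquinta and Modica (1979), states that such an inequality implies (H1) for some $\gamma>1$.

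*Proof of (H2).* Given $I$, take $e=e_i$ from Definition 2.2 with $\varepsilon=1/(2K)$, and put $e^*=e_i^*$. Then $\int_Iee^*\ge1/2$.

Let $\theta=|I|^{-1/2}/(8K)$. Cut $I$ into $m$ equal intervals $J$, where $A(2/m)^\tau\le1/(8K)$. The oscillation of $e$ on each $2J$ is at most $\theta$. The intervals with $\sup_J|e|\le2\theta$ contribute at most $2\theta|I|^{1/2}K=1/4$ to the integral. Hence one of the other intervals satisfies
$$\int_Jee^*\ge\frac1{4m},\qquad\inf_{2J}|e|\ge\frac12\sup_J|e|.$$
Applying (4) to $P_{\{i\}}(e1_J)$ gives $\|e\|_{w,p}\le4mK\|e1_J\|_{w,p}$. Therefore $w(2J)\le(8mK)^pw(J)$. $\square$

### 3.3 A variance function with no adapted basis

Condition (H1) alone is not sufficient, even without localization.

**Theorem 3.3.** *Let $v(t)=\sqrt t\,\ln(e/t)$, so that $w(x)=x^{-2}e^{1-1/x}$. Then (H1) holds, but no basis is adapted to $w$, for any $1<p<\infty$ and $0<\tau<1$.*

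The proof uses a lemma established in the Appendix.

**Lemma 3.1.** *Let $(e_i)$ be adapted. For each integer $M\ge1$ there is a set $S$ of at most $CM$ indices such that $\|\varphi-P_S\varphi\|_2\le CM^{-\tau}\|\varphi\|_{C^\tau}$ for all Lipschitz $\varphi$.*

*Proof of Theorem 3.3.* A bounded nondecreasing weight satisfies $\sup_Iw\le Cw(2I)/|I|$. To see this, integrate over the interval of length $|I|/2$ just to the right of $I$, or over $[1-|I|/2,1]$ if there is no room. Our weight increases on $(0,1/2]$ and lies between $1$ and $4/e$ on $[1/2,1]$. It is comparable to such a weight, so (H1) holds.

Suppose that an adapted basis exists. Fix an integer $m\ge4$ and let $h\to0$. Call a quantity *negligible* if, for fixed $m$, it is $O(h^b)$ for every $b$. Below, $c$ and $C$ depend on neither $m$ nor $h$.

Put $x_k=h(1+k/m)$ for $-1\le k\le m+1$. For small $h$ we have $w\le w(x_k)$ to the left of $x_k$ and $w\ge w(x_k)$ to its right. Moreover
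$$w(x_k)/w(x_{k+1})\le e^{-c/(mh)},$$
which is negligible.

Let $\varphi$ be the tent function of height one supported in $[5h/4,7h/4]\subset[x_1,x_{m-1}]$. Then $\|\varphi\|_2=c\sqrt h$ and $\|\varphi\|_{C^\tau}\le Ch^{-\tau}$. Lemma 3.1 provides a set $S$ with
$$\#S\le Ch^{-1-1/\tau},\qquad\|\varphi-P_S\varphi\|_2\le Ch.$$
Split $S$ according to the weighted norms of its elements:
$$S_k=\{i\in S:\ w(x_k)\le\|e_i\|_{w,p}^p<w(x_{k+1})\},\qquad0\le k<m.$$
Let $S_{-1}$ and $S_m$ contain the indices with smaller and larger norms respectively. Put $g_k=P_{S_k}\varphi$, so that $\|g_k\|_{C^\tau}\le Ch^{-\tau}$. We record two facts.

(a) *For $-1\le k<m$, the function $g_k$ is uniformly negligible on $[x_{k+2},1]$.* Indeed, $\int_{x_{k+2}}^1|e_i|^p\le w(x_{k+1})/w(x_{k+2})$ for $i\in S_k$. The coefficients of $\varphi$ are bounded and $\#S$ is polynomial in $1/h$. So $g_k$ is negligible in $\mathbb L^p([x_{k+2},1])$. Now apply (5) with $\ell$ an arbitrarily high power of $h$.

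(b) *For $0\le k\le m$, if $g$ is supported in $[0,x_{k-1}]$ and $\|g\|_\infty\le Ch^{-\tau}$, then $\|P_{S_k}g\|_2$ is negligible.* Indeed, for $i\in S_k$,
$$|\langle g,e_i^*\rangle|\le K\frac{\|g\|_{w,p}}{\|e_i\|_{w,p}}\le Ch^{-\tau}\Big(\frac{w(x_{k-1})}{w(x_k)}\Big)^{1/p}.$$

Let $0\le k<m$. By (a) and the Hölder bound, $|g_k|\le Cm^{-\tau}$ on $[x_{k-1},x_{k+2}]$ when $h$ is small. In the identity $g_k=P_{S_k}g_k$, cut the argument into its parts to the left of, on, and to the right of this interval. Facts (a) and (b) give, for small $h$,
$$\|g_k\|_2\le Cm^{-\tau}\sqrt{h/m}.$$
The sets $S_k$ are disjoint and the basis is a Riesz basis. Consequently
$$\Big\|\sum_{k=0}^{m-1}g_k\Big\|_2\le Cm^{-\tau}\sqrt h.$$
By (a), $g_{-1}$ is negligible on the support of $\varphi$. By (b), $g_m$ is negligible in $\mathbb L^2$. Taking norms on the support of $\varphi$, we find
$$c\sqrt h\le Cm^{-\tau}\sqrt h+o(\sqrt h).$$
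This is false for large $m$. $\square$

## 4 Construction of an adapted basis

We now show that the two conditions of Theorem 3.2 suffice. In this section $\rho$ denotes either of the weights $1$ and $w$.

**Theorem 4.1.** *Assume (H1) and (H2), and let $N\ge1$ be an integer. There exist $\eta\in(0,1)$, families $\mathcal J_j$ ($j\ge-1$) of non-overlapping intervals of length comparable to $h_j=\eta^j$, and a biorthogonal system $(e_J,e_J^*)$ indexed by these intervals, with the following properties. Write*
$$\beta_J=\langle f,e_J^*\rangle,\qquad a_j=\sum_{J\in\mathcal J_j}\beta_J|J|^{-1/2}1_J.$$

1. *Each $e_J$ is a piecewise polynomial of class $C^{N-1}$, supported within distance $C|J|$ of $J$, and $\|e_J^{(m)}\|_\infty\le C|J|^{-m-1/2}$ for $0\le m\le N$.*

2. *For $1<q<\infty$ and $\rho\in\{1,w\}$, the system is an unconditional basis of $\mathbb L^q_\rho$, and*
$$\|f\|_{\rho,q}\asymp\Big\|\Big(\sum_ja_j^2\Big)^{1/2}\Big\|_{\rho,q}.\tag{8}$$

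3. *For $0<s<N$, $1\le\pi,r\le\infty$ and $\rho\in\{1,w\}$,*
$$\|f\|_{B^s_{\pi,r}(\rho)}\asymp\big\|\big(h_j^{-s}\|a_j\|_{\rho,\pi}\big)_j\big\|_{\ell^r}.\tag{9}$$

*After normalization, $(e_J)$ is a localized basis adapted to $w$, for every $1<p<\infty$ and $0<\tau<1$.*

For $\rho=w$, the right side of (9) has the form of the coefficient condition (7) of Chesneau (2005). Combining Theorems 3.2 and 4.1 gives our characterization.

**Corollary 4.1.** *A localized basis adapted to $w$ exists if and only if (H1) and (H2) hold. If $w$ is doubling, an adapted basis, localized or not, exists if and only if $w\in\mathcal A_\infty$.*

### 4.1 Proof of Theorem 4.1

We smooth an unbalanced Haar system (Girardi and Sweldens (1997)) by average interpolation. That device is due to Donoho (1993), and Delouille, Simoens and von Sachs (2004) use a weighted version in regression. Two choices make it stable for both weights at once. The knots are placed where $w$ behaves well at all smaller scales, and the averages are taken against a third weight.

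#### 4.1.1 The grids

**Lemma 4.1.** *There are $\Lambda\ge1$ and $c_0\in(0,1)$ with the following properties. Call $x$ regular at scale $h$ if $w_I\le\Lambda w_{I'}$ for all intervals $I,I'$ that contain $x$ and have length at most $h$.*

*(i) Every interval $I$ contains a point that is regular at scale $c_0|I|$.*

*(ii) Let $0<\lambda\le1$. If each endpoint of $I$ belongs to $\{0,1\}$ or is regular at scale $\lambda|I|$, then*
$$w(E)\le C_\lambda\big(|E|/|I|\big)^{1-1/\gamma}\,w(I),\qquad E\subset I.\tag{10}$$

The proof is in the Appendix.

We build nested finite sets $X_j$, $j\ge0$, starting from $X_0=\{0,1\}$. The intervals between consecutive points of $X_j$ are the *blocks* of level $j$. We require that their lengths lie in $[h_j,3h_j]$, and that the points of $X_j\cap(0,1)$ be regular at scale $c_0h_j$.

Such blocks satisfy (10) with $\lambda=c_0/3$, whatever $\eta$ is. Fix $\eta\le c_0/2$ so small that a subset of a block of measure at most $4\eta h_j$ carries at most a fraction $1/(8N+4)$ of its mass. Given $X_j$, proceed in three steps.

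* Cut each block $B$ into $2N+1$ intervals of equal $w$-mass. Move each cut to the right, by at most $h_{j+1}$, to a point regular at scale $c_0h_{j+1}$. The resulting intervals are the *cells* of level $j$. Each has mass at least $3w(B)/(8N+4)$, and hence length greater than $4h_{j+1}$.

* For $x\in X_j\cap(0,1)$, choose $x'\in[x+h_{j+1},x+2h_{j+1}]$ regular at scale $c_0h_{j+1}$. The *zone* $Z_{j,x}=[x,x']$ lies in a single cell.

* The points chosen so far are $h_{j+1}$-separated. While some gap is longer than $3h_{j+1}$, insert in its middle third a point regular at scale $c_0h_{j+1}$. The final set is $X_{j+1}$, and it meets our requirements.

Let $\mathcal C_j$ be the set of cells of level $j$, with $\mathcal C_{-1}=\{[0,1]\}$. These partitions are nested, and each cell has a bounded number of children. All cells satisfy (10) with one constant.

For a cell $J$ in the block $[a,b]$ of level $j$, put $J^+=[a,b]\cup Z_{j,b}$, omitting the zone if $b=1$. At level $-1$ put $J^+=J$. For $J\in\mathcal C_j$, an endpoint $x\in(0,1)$ of $J$, and $k>j$, we have
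$$\rho(J^+)\le C\rho(J),\qquad\rho(Z_{k,x})\le C\eta^{k-j}\rho(J).\tag{11}$$
Only $\rho=w$ needs an argument. Since $|Z_{j,b}|\le c_0h_j$, regularity of $b$ gives $w(Z_{j,b})\le\Lambda w([a,b])$, and the first bound follows. For the second, note that $|Z_{k,x}|\le c_0h_{j+1}$. Compare $Z_{k,x}$ with the subinterval of $J$ of length $c_0h_{j+1}$ that has $x$ as an endpoint.

#### 4.1.2 An auxiliary weight

**Lemma 4.2.** *There is a bounded, almost everywhere positive weight $\nu$ such that, for every cell $J$ and $\rho\in\{1,w\}$,*
$$\frac{\nu(x)}{\nu(J)}\le C\,\frac{\rho(x)}{\rho(J)}\qquad\text{for almost every }x\in J.\tag{12}$$

This lemma, proved in the Appendix, is a non-doubling martingale version of the factorization of $\mathcal A_\infty$ weights (Jones (1980), Cruz-Uribe and Neugebauer (1995)).

Let $f_J=\nu(J)^{-1}\int_Jf\nu$, and put
$$E_jf=\sum_{J\in\mathcal C_j}f_J1_J,\qquad D_j=E_j-E_{j-1}.$$
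Operators with index less than $-1$ are zero. For a family of functions we abbreviate
$$[\![g_j]\!]=\Big\|\Big(\sum_j|g_j|^2\Big)^{1/2}\Big\|_{\rho,q}.$$

We use two published inequalities. First, for any filtration by partitions, martingale transforms with coefficients bounded by one are uniformly bounded on the $\mathbb L^q$ space of a martingale $\mathcal A_q$ weight, $1<q<\infty$. No doubling assumption is needed (Lacey (2017, Theorem 2.6); see also Thiele, Treil and Volberg (2015)). By (12), $\rho/\nu$ is a martingale $\mathcal A_1$ weight for the measure $\nu$, hence an $\mathcal A_q$ weight. Khintchine's inequality therefore gives
$$\|f\|_{\rho,q}\asymp[\![D_jf]\!].\tag{13}$$

Second, let $Mf(x)=\sup_{I\ni x}\rho(I)^{-1}\int_I|f|\rho$. Then $[\![Mg_j]\!]\le C[\![g_j]\!]$ for $1<q<\infty$. This is the inequality of Fefferman and Stein (1971) after the change of variable $y=\int_0^x\rho$. In the Appendix we deduce the following lemma from it.

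**Lemma 4.3.** *Let $(J_i,Z_i)$ be pairs of intersecting intervals with $\rho(Z_i)\le\varepsilon\rho(J_i)$, where $\varepsilon\le C$. There is $\theta=\theta(q)>0$ such that $[\![c_i1_{Z_i}]\!]\le C\varepsilon^\theta[\![c_i1_{J_i}]\!]$ for all real numbers $c_i$.*

#### 4.1.3 The projectors

Let $P$ be a polynomial of degree at most $2N$, and let $B$ be a block of level $j$. Then
$$\sup_B|P|\le C\max_{J\in\mathcal C_j,\ J\subset B}|P_J|.\tag{14}$$
Indeed, $P$ has constant sign on one of the $2N+1$ cells $J$ of $B$. By the Remez inequality, the part of $B$ where $|P|<\varepsilon\sup_B|P|$ has measure at most $C\varepsilon^{1/(2N)}|B|$. By (12) with $\rho=1$, this set carries at most half of $\nu(J)$ when $\varepsilon$ is a small constant. This proves (14).

It follows that there is a unique function $g$ which is a polynomial of degree at most $2N$ on each block of level $j$ and satisfies $E_jg=E_jf$. We remove its jumps. For $x\in X_j\cap(0,1)$, let $\chi_x$ vanish off $Z_{j,x}=[x,x']$. On that zone let it be the polynomial of degree at most $2N$ such that
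$$\chi_x^{(m)}(x)=g^{(m)}(x-)-g^{(m)}(x+),\quad\chi_x^{(m)}(x')=0\quad(0\le m<N),\qquad\int\chi_x\nu=0.$$
It is the Hermite interpolant of degree $2N-1$ plus a multiple of $(t-x)^N(x'-t)^N$.

The zone $Z=Z_{j,x}$ is a union of cells of level $j+1$, so (12) gives $\nu\le C\nu(Z)/|Z|$ on it. Hence the $\nu$-average of $(t-x)^N(x'-t)^N$ over $Z$ is comparable to its maximum there. With Markov's inequality for polynomials, this bounds $|\chi_x|$ by $C$ times the supremum of $|g|$ on the two blocks adjacent to $x$.

Define
$$\Pi_jf=g+\sum_x\chi_x\quad(j\ge0),\qquad\Pi_{-1}=E_{-1}.$$
The function $\Pi_jf$ is of class $C^{N-1}$, and is a polynomial of degree at most $2N$ on each block of level $j+1$. So it is fixed by $\Pi_k$ for $k>j$. Each $\chi_x$ has $\nu$-integral zero and lives in one cell. Therefore
$$\Pi_jE_j=\Pi_j,\qquad E_j\Pi_j=E_j,\qquad\Pi_j\Pi_k=\Pi_{\min(j,k)}.\tag{15}$$
For $j\le k$, the last identity follows from $\Pi_j\Pi_k=\Pi_jE_jE_k\Pi_k$.

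We have $\Pi_jf=\sum_{J\in\mathcal C_j}f_J\phi_J$, where $\phi_J=\Pi_j1_J$ satisfies
$$\operatorname{supp}\phi_J\subset J^+,\qquad\|\phi_J^{(m)}\|_\infty\le Ch_j^{-m}\quad(0\le m\le N).\tag{16}$$
If $J\in\mathcal C_j$ and $k>j$, then $1_J$ is constant on the blocks of level $k$. Thus
$$|\Pi_k1_J-1_J|\le C\sum_{x\in\partial J\cap(0,1)}1_{Z_{k,x}}.\tag{17}$$

By (11) and (12), $|f_J|\le C\rho(J^+)^{-1}\int_{J^+}|f|\rho$. Consequently
$$|E_jf|+|\Pi_jf|\le CMf.\tag{18}$$
The intervals $J^+$ of one level have bounded overlap, so $E_j$ and $\Pi_j$ are also uniformly bounded on $\mathbb L^\pi_\rho$ for $1\le\pi\le\infty$. Since $\Pi_j1=1$, (16) shows that $\Pi_jf\to f$ uniformly for continuous $f$. By density, $\Pi_jf\to f$ in $\mathbb L^\pi_\rho$ for all $f$ in that space when $\pi<\infty$.

#### 4.1.4 The basis

Put $\Delta_j=\Pi_j-\Pi_{j-1}$. By (15), $\Pi_j$ maps the range of $D_j$ bijectively onto the range of $\Delta_j$, with inverse $E_j$.

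Among the children of each cell, discard one of largest $\nu$-mass. Let $\mathcal J_j$ consist of the remaining cells of level $j\ge0$, and put $\mathcal J_{-1}=\mathcal C_{-1}$. Write $\hat J$ for the parent of $J$ and $J^*$ for its discarded sibling.

The operator $D_j$ maps the span of $\{1_J:J\in\mathcal J_j\}$ bijectively onto its range. For $j\ge0$, the inverse sends $d$ to $\sum_J(d_J-d_{J^*})1_J$. Therefore the functions
$$e_J=|J|^{-1/2}\,\Pi_jD_j1_J,\qquad J\in\mathcal J_j,$$
form a basis of the range of $\Delta_j$. Assertion 1 follows from (16).

Define the coefficient functionals by $\Delta_jf=\sum_{J\in\mathcal J_j}\beta_Je_J$. With $d_j=E_j\Delta_jf$, we have
$$d_j=D_ja_j,\qquad\Delta_jf=\Pi_jd_j.$$
Since $\nu(J^*)\ge c\nu(\hat J)$, integrating (12) for $\hat J$ over $J^*$ gives $\rho(J^*)\ge c\rho(\hat J)$. So the value of $|d_j|$ on $J^*$ is at most $C$ times its $\rho$-average over $\hat J$. The formula for the inverse, together with the bounds on $E_j$ and $\Pi_j$, now yields
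$$|a_j|\le CMd_j,\qquad|d_j|\le CMa_j,\qquad\|a_j\|_{\rho,\pi}\asymp\|d_j\|_{\rho,\pi}\asymp\|\Delta_jf\|_{\rho,\pi}.\tag{19}$$

#### 4.1.5 The square function: upper bound and lower bound

By (13) and (19), the equivalence (8) reduces to $[\![d_j]\!]\asymp[\![D_jf]\!]$.

*Upper bound.* The identities (15) give
$$d_j=D_jf+\sum_{b\ge0}E_j(\mathrm{Id}-\Pi_{j-1})D_{j-1-b}f.$$
Fix $b$ and consider the corresponding sequence in $j$. By (18) and the Fefferman–Stein inequality, we may drop $E_j$. The same tools bound the term $b=0$ by $C[\![D_jf]\!]$.

For $b\ge1$ put $i=j-1-b$. The zones of one level are disjoint, so (17) implies
$$|(\mathrm{Id}-\Pi_{j-1})D_if|^2\le C\sum_{J\in\mathcal C_i}\ \sum_{x\in\partial J\cap(0,1)}(D_if)_J^2\,1_{Z_{j-1,x}}.$$
By (11) and Lemma 4.3, the term of index $b$ contributes at most $C\eta^{b\theta}[\![D_jf]\!]$. Summing over $b$ gives $[\![d_j]\!]\le C[\![D_jf]\!]$.

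*Lower bound.* Suppose first that $f=\sum_j\Pi_jd_j$ is a finite sum. By (15), $D_k\Pi_jd_j=0$ for $k<j$. We claim that
$$|D_{j+b}\Pi_jd_j|\le C\eta^bMd_j,\qquad b\ge0.$$
For $b=0$ the left side is $|d_j|$. For $k>j$ and $J\in\mathcal C_j$, the interval $J^+$ is a union of cells of level $k$. Hence $E_k\phi_J$ is supported in $J^+$, and (16) gives $|E_k\phi_J-\phi_J|\le C\eta^{k-j}1_{J^+}$. Also $|(d_j)_J|\le CMd_j$ on $J^+$. These facts prove the claim for $b\ge2$. They prove it for $b=1$ as well, because $E_j\Pi_jd_j=d_j$.

Summing over $b$, we obtain $[\![D_jf]\!]\le C[\![d_j]\!]$. For general $f$, apply this to $\Pi_kf$ and let $k\to\infty$, using (13).

This proves (8). The system is complete, and the right side of (8) is monotone in the numbers $|\beta_J|$. So it is an unconditional basis. For $\rho=1$ and $q=2$, (8) says that it is a Riesz basis.

#### 4.1.6 Besov norms

Let $k=\lfloor s\rfloor+1\le N$. We prove a Jackson and a Bernstein inequality:
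$$\|f-\Pi_jf\|_{\rho,\pi}\le C\,\Omega(f,6h_j),\qquad\Omega(\Pi_jf,t)\le C\min(1,t/h_j)^k\|f\|_{\rho,\pi}.\tag{20}$$

Let $H$ be the union of a block $B$ of level $j$ and its left neighbour, if there is one. On $B$, the function $\Pi_jf$ depends only on $f1_H$. Since $\Pi_j$ reproduces polynomials $P$ of degree less than $k$,
$$\|(f-\Pi_jf)1_B\|_{\rho,\pi}\le C\|(f-P)1_H\|_{\rho,\pi}.$$
The intervals $H$ belong to two partitions of mesh at most $6h_j$. This gives the first inequality for $j\ge0$, which is all we need.

The second is trivial for $t>c_0h_{j+1}$. For smaller $t$, use Taylor's formula on each member of the partition. By (16), the error is at most
$$C(t/h_j)^k\sum_{J\in\mathcal C_j}|f_J|\,1_{J^{++}},$$
where $J^{++}$ is the $c_0h_{j+1}$-neighbourhood of $J^+$. These intervals have bounded overlap. Regularity of the endpoints of $J^+$ gives $\rho(J^{++})\le C\rho(J)$. So the error has norm at most $C(t/h_j)^k\|E_jf\|_{\rho,\pi}$, which proves (20).

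In view of (19), the first inequality in (20) bounds the right side of (9) by the left side. The second gives
$$h_l^{-s}\,\Omega(f,h_l)\le C\sum_j\min\big(\eta^{(j-l)s},\eta^{(l-j)(k-s)}\big)\,h_j^{-s}\|\Delta_jf\|_{\rho,\pi}.$$
This is a convolution with a summable sequence, and the converse bound follows.

Taking $s=\tau$ and $\pi=r=\infty$ in (9) gives the Hölder inequality in (4). Finally, every cell contains a retained child. By assertion 1, every interval $I$ therefore contains the support of some $e_J$ with $|J|\ge c|I|$, so the basis is localized. $\square$

### 4.2 Remarks and examples

The table illustrates the possible situations. Normalizing constants are omitted.

| Variance function or weight | Orthonormal adapted basis | Adapted basis |
|---|---|---|
| $v=t^{-\sigma/2}$, $\ \frac1p-1<\sigma<1$ | yes | yes |
| $v=t^{-\sigma/2}$, $\ -1<\sigma\le\frac1p-1$ | no | yes |
| $w=\exp(-2^k)$ on $(2^{-k-1},2^{-k}]$, $\ k\ge0$ | no | yes |
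| $v=\sqrt t\ln(e/t)$, that is, $w=x^{-2}e^{-1/x}$ | no | no |
| $w=1+\sum_{k\ge1}k\,1_{[2^{-k},\,2^{-k}(1+1/k)]}$ | no | no |

**Example 4.1.** In the first two rows $w=x^{-\sigma/(1+\sigma)}$. This weight always belongs to $\mathcal A_\infty$, and belongs to $\mathcal A_p$ exactly when $\sigma>1/p-1$. The first row is Example 4.1 of Chesneau (2005). The second covers all remaining powers for which $v$ and $1/v$ are square integrable.

**Example 4.2.** The third weight is not doubling, so it belongs to no class $\mathcal A_p$. It is bounded and nondecreasing, so it satisfies (H1). Every interval $I$ contains a subinterval of length $|I|/4$ on whose interior $w$ is constant, and the middle half of that subinterval verifies (H2). Comparing with the fourth row, we see that an exponential zero of $w$ can be tolerated when it is reached by dyadic steps.

**Example 4.3.** In the last row $1/v$ is bounded, and $\int v^q=\int w^{1+q/2}$ is finite for every $q<\infty$. On $I_k=[2^{-k},2^{1-k}]$ we have $w(2I_k)\le C|I_k|$, while the average of $w^\gamma$ is at least $k^{\gamma-1}$. So (H1) fails, although $v$ and $1/v$ have moments of all orders.

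**Remark 4.1.** Theorem 4.1 can also be used without warping. If the weight $v^{-2}$ satisfies (H1) and (H2), it gives a basis that is unconditional in the noise space $\mathbb L^2_{v^{-2}}$ and in $\mathbb L^p$, and that characterizes the usual Besov spaces of order less than $N$.

## 5 Hard thresholding in the adapted basis

Assume (H1) and (H2), and take the basis of Theorem 4.1. For $n\ge3$ let $t_n=\sqrt{\ln n/n}$, and let $j_n$ be the largest $j$ with $h_j\ge t_n^2$. Put $\Gamma_n=\bigcup_{j\le j_n}\mathcal J_j$ and
$$\hat\beta_J=\int_0^1e_J^*(G(t))\,v^{-2}(t)\,dY_t,\qquad\tilde F=\sum_{J\in\Gamma_n}\hat\beta_J1_{\{|\hat\beta_J|>\kappa t_n\}}e_J,\qquad\tilde f=\tilde F\circ G.$$
Write $\beta_J=\langle F,e_J^*\rangle$ and $\mu(S)=\sum_{J\in S}|J|^{-p/2}w(J)$.

**Theorem 5.1.** *Assume (H1) and (H2). Let $1<p<\infty$, $0<\alpha<1$ and $F\in\mathbb L^2$, and let $\kappa$ be a sufficiently large constant. Then $\mathbb E_f\|\tilde f-f\|_p^p=O(t_n^{\alpha p})$ if and only if*
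$$\sup_{u>0}u^{(1-\alpha)p}\mu\{J:|\beta_J|>u\}<\infty\qquad\text{and}\qquad\sup_jh_j^{-\alpha/2}\|F-\Pi_jF\|_{w,p}<\infty.\tag{21}$$
*In particular, for $0<s<N$, $\pi\ge p$ and $1\le r\le\infty$,*
$$\mathbb E_f\|\tilde f-f\|_p^p\le C\Big(\frac{\ln n}n\Big)^{sp/(2s+1)}$$
*uniformly over the functions $F\in\mathbb L^2$ in a ball of $B^s_{\pi,r}(w)$.*

Once Theorem 4.1 is available, this is the maxiset argument of Kerkyacharian and Picard (2000). We include it for completeness.

*Proof.* Almost every point lies in at most one interval of each level, and $|J|\asymp\eta^j$ at level $j$. For a finite set $S$ it follows that
$$\Big(\sum_{J\in S}|J|^{-1}1_J\Big)^{p/2}\asymp\sum_{J\in S}|J|^{-p/2}1_J.$$
So (8) yields Temlyakov's property, in the form
$$c\min_S|b_J|^p\,\mu(S)\le\Big\|\sum_{J\in S}b_Je_J\Big\|_{w,p}^p\le C\max_S|b_J|^p\,\mu(S).\tag{22}$$
We also have $\#\Gamma_n\le Cn$ and $\mu(\Gamma_n)\le Ct_n^{-p}$.

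Let $\xi=\max_{\Gamma_n}|\hat\beta_J-\beta_J|$ and $\mathcal E=\{\xi\le\kappa t_n/2\}$. By (2), the errors are centred Gaussian with variances at most $C/n$. Hence $\mathbb E(\xi/t_n)^{2p}\le C$, and $\mathbb P(\mathcal E^c)\le Cn^{-p}$ for large $\kappa$. Each thresholded coefficient differs from $\beta_J$ by at most $\kappa t_n+\xi$. On $\mathcal E$, it vanishes whenever $|\beta_J|\le\kappa t_n/2$.

Assume (21). Grouping the coefficients dyadically and using (22), we see that any finite sum of terms $\beta_Je_J$ with $|\beta_J|\le u$ has norm at most $Cu^\alpha$. Thus, on $\mathcal E$,
$$\|\tilde F-\Pi_{j_n}F\|_{w,p}\le Ct_n^\alpha+Ct_n\,\mu\{|\beta_J|>\kappa t_n/2\}^{1/p}\le Ct_n^\alpha.$$
In all cases this norm is at most $C(1+\xi/t_n)$. By the Cauchy–Schwarz inequality, its $p$-th moment on $\mathcal E^c$ is $O(n^{-p/2})$. Finally $\|F-\Pi_{j_n}F\|_{w,p}\le Ct_n^\alpha$, and the risk bound follows.

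Conversely, assume the risk bound. Then $F\in\mathbb L^p_w$. For large $n$ we have $\mathbb P(\mathcal E)\ge1/2$, so unconditionality gives
$$\|F-\Pi_{j_n}F\|_{w,p}+\Big\|\sum_{|\beta_J|\le\kappa t_n/2}\beta_Je_J\Big\|_{w,p}\le Ct_n^\alpha.$$
Since $t_{n+1}/t_n\to1$, the second condition in (21) follows. By (22) we also get $\mu\{u<|\beta_J|\le2u\}\le Cu^{-(1-\alpha)p}$ for small $u$. Only finitely many coefficients exceed a fixed level, so dyadic summation gives the first condition.

Now let $F$ lie in a ball of $B^s_{\pi,r}(w)$ with $\pi\ge p$. By (9) and $\int w=1$, we have $\|a_j\|_{w,p}\le Ch_j^s$. Therefore $\|F-\Pi_jF\|_{w,p}\le Ch_j^s$, and
$$\mu\{|\beta_J|>u\}\le C\sum_j\min\big(h_j^{-p/2},\,u^{-p}h_j^{sp}\big)\le Cu^{-p/(2s+1)}.$$
So (21) holds uniformly with $\alpha=2s/(2s+1)$. $\square$

## 6 Appendix

*Proof of Lemma 3.1.* Let $Q$ be the orthogonal projection onto step functions with $M$ equal steps. Then $\|g-Qg\|_2\le M^{-\tau}\|g\|_{C^\tau}$. Let $\beta_i$ be the coefficients of $\varphi$. Applying this bound to $g=U\varphi$ and averaging over the signs of the multiplier, we get
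$$\sum_i\beta_i^2\,\|e_i-Qe_i\|_2^2\le K^2M^{-2\tau}\|\varphi\|_{C^\tau}^2.$$
Bessel's inequality for a Riesz basis gives $\sum_i\|Qe_i\|_2^2\le CM$. So $S=\{i:\|Qe_i\|_2>1/2\}$ has at most $CM$ elements. Outside $S$ we have $\|e_i-Qe_i\|_2\ge1/2$, which bounds $\sum_{i\notin S}\beta_i^2$ as required. $\square$

*Proof of Lemma 4.1.* (i) Take $J\subset I$ from (H2). By (H1), $\int_Jw^\gamma\le C|J|w_J^\gamma$. The set $E=\{x\in J:w(x)\ge w_J/2\}$ carries at least half the mass of $J$. So Hölder's inequality gives $|E|\ge c|J|$.

Let $V_1$ be the union of the intervals $H\subset2J$ with $|E\cap H|<\varepsilon|H|$. Let $V_2$ be the union of those with $w_H>w_J/\varepsilon$. A finite family of intervals has a subfamily with the same union that covers each point at most twice. Hence
$$|E\cap V_1|\le4\varepsilon|J|,\qquad|V_2|\le2\varepsilon\,w(2J)/w_J\le C\varepsilon|J|.$$
For a small constant $\varepsilon$ there is a point $x\in E\setminus(V_1\cup V_2)$. Any interval $H\ni x$ of length at most $|J|/2$ lies in $2J$, and so
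$$\varepsilon w_J/2\le w_H\le w_J/\varepsilon.$$
This proves (i) with $\Lambda=2/\varepsilon^2$.

(ii) By regularity of the endpoints, the $\lambda|I|$-neighbourhood of $I$ has mass at most $(1+2\Lambda)w(I)$. Cut $I$ into $\lceil1/\lambda\rceil$ equal pieces and apply (H1) to each. This gives $\int_Iw^\gamma\le C_\lambda|I|w_I^\gamma$, and (10) follows by Hölder's inequality. $\square$

*Proof of Lemma 4.2.* We select a tree of *stopping cells* with root $[0,1]$. The successors of a stopping cell $Q$ are the maximal cells $Q'\subset Q$ such that $w_{Q'}\notin[w_Q/A,\,Aw_Q]$.

The successors with small average have total mass at most $w(Q)/A$. Those with large average have total length at most $|Q|/A$. By (10), we can fix $A>1$ so that all successors together have mass at most $w(Q)/2$.

Let $R_Q$ be what remains of $Q$ when its successors are removed. By Lebesgue differentiation, $w_Q/A\le w\le Aw_Q$ almost everywhere on $R_Q$. Hence $|R_Q|\ge|Q|/(2A)$. The $k$-th generation has mass at most $2^{-k}$, so the sets $R_Q$ partition $[0,1]$ up to a null set.

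Define
$$m_{[0,1]}=1,\qquad m_{Q'}=m_Q\min(1,w_{Q'}/w_Q),\qquad\nu=m_Q\ \text{ on }R_Q.$$
Neither $m_Q$ nor $m_Q/w_Q$ increases down the tree. Therefore
$$\nu\le m_Q\quad\text{and}\quad\nu\le A\,m_Q\,w/w_Q\qquad\text{almost everywhere on }Q.\tag{23}$$
For a successor $Q'$ of $Q$,
$$\nu(Q')\ge m_{Q'}|R_{Q'}|\ge\frac{m_Q}{2A}\int_{Q'}\min(1,w/w_Q).$$

Let $J$ be any cell, and let $Q$ be the smallest stopping cell containing it. Then $w_Q/A\le w_J\le Aw_Q$, and $J$ is the union of $J\cap R_Q$ and some successors of $Q$. By (10), $w\ge w_J/2$ on a fixed proportion of $J$. Consequently
$$\nu(J)\ge\frac{m_Q}{2A}\int_J\min(1,w/w_Q)\ge c\,m_Q|J|.$$
Dividing the two bounds in (23) by this one proves (12). $\square$

*Proof of Lemma 4.3.* Consider the linear operator
$$(g_i)\longmapsto\Big(1_{Z_i}\,\frac1{\rho(J_i)}\int_{J_i}g_i\,\rho\Big).$$
Its norm on $\mathbb L^2_\rho(\ell^2)$ is at most $\sqrt\varepsilon$. Since $J_i\cup Z_i$ is an interval, its $i$-th component is dominated by $(1+\varepsilon)Mg_i$. By the Fefferman–Stein inequality it is bounded on $\mathbb L^{q_1}_\rho(\ell^2)$ for every $1<q_1<\infty$. Interpolation bounds its norm on $\mathbb L^q_\rho(\ell^2)$ by $C\varepsilon^\theta$ for some $\theta>0$. Take $g_i=c_i1_{J_i}$. $\square$
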